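# The Oblivious Transfer Complexity of Noise for Differentially Private Collaborative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Parties who train a model together under differential privacy (DP) must generate noise without a trusted curator. Adding noise locally needs no secure multiplication, but when $t$ of the $n$ parties may collude it inflates the variance by $n/(n-t)$. Sampling inside a secure multiparty computation (MPC) removes this penalty at a large cost. We determine how much secure computation is needed to reach a given penalty.

Against all-but-one collusion, releasing a sum of sufficiently large dimension $d$ with $K$ times the curator's variance takes $\Theta\big(d\,n^2\log\frac{K}{K-1}\big)$ bit oblivious transfers (OTs), for every $1<K\le 3n/4$. Against any $t\ge n/2$ colluders the answer is $\Theta\big(d\,(\frac{n}{n-t})^2/K\big)$, for $K$ bounded away from $1$ and at most $\frac34\lfloor\frac{n}{n-t}\rfloor$. Our protocols satisfy concentrated DP exactly. They have no statistical security parameter, and their cost does not depend on the noise scale or on the precision of the inputs. The lower bounds apply to all interactive protocols that are information-theoretically private given ideal OT.

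## 1 Introduction

Each step of DP-SGD [1] releases a sum of clipped gradients with Gaussian noise. In collaborative learning the summands belong to different parties, and none of them may learn the noise.

There are two standard solutions. In *distributed DP* [12, 21], every party adds part of the noise. The honest parts alone must suffice, so the total variance is $n/(n-t)$ times too large. In *MPC sampling* [8, 12, 14, 28], the parties jointly draw one hidden sample to within statistical distance $2^{-\lambda}$.

Franzese et al. [14] made the second approach much faster using chains of table lookups. Even so, they report hundreds of seconds and tens of gigabytes per training round for ten parties. They ask for cheaper samplers, and suggest relating the fineness of the approximation directly to the DP parameters.

Behind this lies a question that does not depend on any particular sampler:

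> *How much secure computation is necessary and sufficient to reduce the collusion penalty to $K$?*

We measure secure computation by the number of bit OTs, which is the resource consumed by the GMW protocol [17]. Let $\mathsf{OT}(n,t,d,K)$ be the optimal cost of releasing a $d$-dimensional sum with $K$ times the mean squared error of the Gaussian mechanism. The protocol must be $\rho$-concentrated DP against $t$ semi-honest colluders, up to statistical error $\delta$. Section 3 gives the definitions.

**Theorem 1 (Main Theorem).** *There is an absolute constant $C$ such that the following holds. Let $n/2\le t\le n-1$ and $m=\lfloor n/(n-t)\rfloor$. Let*
$$0<\rho\le1,\qquad 0\le\delta\le\Big(\frac{\rho}{nd}\Big)^{10},\qquad 1<K\le\frac{3m}{4},\qquad d\ge\Big(\frac{2K}{K-1}\Big)^{C}.$$

*(a) If $t=n-1$, then*
$$\mathsf{OT}(n,t,d,K)=\Theta\Big(d\,n^2\log\frac{K}{K-1}\Big).$$

*(b) For every $t$, if $d\ge n$ and $K\ge1+\eta$ for a fixed $\eta>0$, then*
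$$\mathsf{OT}(n,t,d,K)=\Theta_\eta\big(d\,m^2/K\big).$$

Table 1: **Cost per coordinate against all-but-one collusion.**

| Approach | Penalty | Bit OTs | Statistical error |
|---|---|---|---|
| Distributed DP | $n$ | $0$ | none |
| Sampling circuits under GMW [8, 12, 28] | $1$ | $n(n-1)$ times a gate count that grows with $\lambda$ and the bit length | $2^{-\lambda}$ |
| This work, upper bound | $K$ | $O\big(n^2\log\frac K{K-1}\big)$ | none |
| This work, lower bound | $K$ | $\Omega\big(n^2\log\frac K{K-1}\big)$ | allowed |

**Summary of Contributions.**

- *Constant cost.* A constant number of OTs per pair of parties and per coordinate brings the variance within one percent of the curator's. If a constant fraction of the parties is honest, a constant number *in total* per coordinate suffices, however many parties there are.
- *Fineness versus privacy.* Penalty $1+\eta$ needs only $O(\log(1/\eta))$ bits of precision in the sampler that all parties share. The approximation error is paid for in variance and causes no privacy failure.
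- *Optimality.* No protocol is cheaper by more than a constant factor, whether or not it works by adding noise.

## 2 Background

### 2.1 Noise Sampling Without a Curator

**Distributed DP.** Summing local noise goes back to Dwork et al. [12]. Kairouz et al. [21] develop it for federated learning. Capano et al. [7] survey this approach and the next.

**DP using MPC.** Circuits have been designed for biased coins [8, 12], the discrete Gaussian [28] and fixed-point noise [15]. Lookup tables are used in [14, 23, 24]. In these protocols the sampler's error enters the privacy guarantee, so their cost rises as the tolerated failure probability falls. In the central model, Kalinin and Pagh [22] show that constant private *entropy* per coordinate suffices. That result does not bound the cost of sampling obliviously.

### 2.2 Lower Bounds

Private summation has large error in the local model and related models [3, 9]. Sufficiently accurate two-party protocols for certain functions imply the existence of OT [18, 19]. These results do not count OT calls.

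Counting bounds are known for realizing a prescribed functionality securely [20, 26, 29]. A DP protocol need not realize any prescribed functionality and is allowed to leak. We know of no earlier tight bound on the OT cost of private summation.

### 2.3 Techniques We Borrow

Lemma 8 uses a variant of the dice ensembles of [14], together with the folklore method of batching lookups by sorting. Placing values by polynomial interpolation is the basic oblivious key-value store [16]. Recovering a number from a residue and a coarse estimate comes from coding with side information [30].

Random committees are due to Bracha [5] and were used to save OTs in [20]. We combine them with erasure-robust frames [13] and pairwise masks [4]. Lemma 5 adapts the rectangle argument behind [26, 29]. Inequality (7) is a form of the Wasserstein continuity of entropy [25].

## 3 Preliminaries & Notation

### 3.1 Secure Multiparty Computation

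The parties are semi-honest and have independent private randomness, private channels and broadcast. They may sample, compute with and send real numbers.

Any ordered pair may call an ideal *bit OT*. The sender inputs bits $(a_0,a_1)$, and the receiver inputs a bit $c$ and learns $a_c$. Protocols have finitely many rounds, and calls may be scheduled adaptively. The *cost* of a protocol is the supremum over inputs of its expected number of calls.

We use GMW [17], in which a group of $g$ parties holds XOR shares of every wire of a circuit. Linear gates over $\mathbb F_2$ and shared random bits cost nothing. An AND gate costs $g(g-1)$ OTs. The view of any $g-1$ members is a function of their own inputs and coins, the opened wires, and independent uniform bits.

### 3.2 Differential Privacy

Party $i$ holds $x_i\in\mathbb R^d$, the sum of its clipped gradients. Two inputs are *neighbors* if they differ in a single $x_i$, by Euclidean norm at most $1$. We write $D_\alpha$ for Rényi divergence.

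**Definition 1.** *A protocol is $(t,\rho,\delta)$-**private** if the following holds for every coalition of at most $t$ parties and all neighbors that differ outside the coalition. The two laws of the coalition's view are within total variation distance $\delta$ of laws $P^*$ and $Q^*$, respectively, such that $D_\alpha(P^*\|Q^*)\le\alpha\rho$ for all $\alpha>1$.*

For $\delta=0$ this is $\rho$-concentrated DP [6]. A curator achieves it with noise $\mathcal N(0,\sigma^2I)$, where $\sigma^2=1/(2\rho)$.

A protocol has **penalty** $K$ if it broadcasts an estimate $\hat x$ with $\mathbb E\|\hat x-\sum_ix_i\|^2\le Kd\sigma^2$ on every input. Then $\mathsf{OT}(n,t,d,K)$ is the infimum of the costs of $(t,\rho,\delta)$-private protocols with penalty $K$.

### 3.3 Analytic Tools

For a random vector $X\in\mathbb R^d$, let $h(X|V)$ be its conditional differential entropy in nats. Its entropy power is $\mathsf N(X|V)=e^{2h(X|V)/d}/(2\pi e)$. We use four standard facts.

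- **Maximum entropy** [10]. $\mathsf N(X|V)\le\mathbb E\|X\|^2/d$.
- **Entropy power inequality (EPI)** [10]. If $X_1,\dots,X_s$ are independent given $V$, then $\mathsf N(\sum_iX_i|V)\ge\sum_i\mathsf N(X_i|V)$. This conditional form follows from the usual one by Jensen's inequality.
- **Talagrand's inequality** [27]. Any $X\sim\mu$ can be coupled with $G\sim\mathcal N(0,I)$ so that $\mathbb E\|X-G\|^2\le2\,\mathrm{KL}(\mu\|\mathcal N(0,I))$.
- **Gaussian matrices** [11]. Take a $d\times D$ standard Gaussian matrix with $d\le D$. Each of the events $s_{\min}<\sqrt D-\sqrt d-u$ and $s_{\max}>\sqrt D+\sqrt d+u$ has probability at most $e^{-u^2/2}$.

We write $P=(1\pm\zeta)Q$ if $|P-Q|\le\zeta Q$ pointwise.

## 4 Method

**Section Outline.** Section 4.1 reduces privacy to a curvature bound on a density. Section 4.2 gives a cheap low-precision sampler. Section 4.3 combines such samplers along a binary tree of parties. Section 4.4 handles larger penalties and general thresholds.

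### 4.1 Privacy from Curvature

**Definition 2.** *A positive function $f=e^{-\psi}$ on $\mathbb R^d$ has **curvature at most $L$** if $\psi(x)-L\|x\|^2/2$ is concave.*

Curvature bounds add under products and are unchanged by translation and reflection.

**Lemma 1.** *If a density $f$ has curvature at most $L$, then $D_\alpha(f\,\|\,f(\cdot+v))\le\alpha L\|v\|^2/2$ for all $v$ and all $\alpha>1$.*

*Proof:* Write $x=\frac1\alpha(x-(\alpha-1)v)+\frac{\alpha-1}\alpha(x+v)$. Concavity gives
$$\alpha\psi(x)\ge\psi(x-(\alpha-1)v)+(\alpha-1)\psi(x+v)-\tfrac L2\alpha(\alpha-1)\|v\|^2.$$
Hence $f(x)^\alpha f(x+v)^{1-\alpha}\le f(x-(\alpha-1)v)\,e^{L\alpha(\alpha-1)\|v\|^2/2}$. Integrate over $x$. □

**Definition 3.** *A **noise sharing with penalty $K$** is a protocol without inputs in which party $i$ obtains $z_i\in\mathbb R^d$, such that:*

1. *$\sum_iz_i$ has mean zero and $\mathbb E\|\sum_iz_i\|^2\le Kd$;*
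2. *for each $i$ there is a random variable $\mathrm{aux}_i$ that determines the views of all other parties, and given which $z_i$ has a density of curvature at most $1$.*

Given a noise sharing, each party broadcasts $x_i+\sigma z_i$, and $\hat x$ is the sum of these messages. By Lemma 1, applied conditionally on $\mathrm{aux}_i$, this protocol is $(n-1,\rho,0)$-private. It has penalty $K$. In training, each round uses a fresh sharing, prepared offline, and the usual composition theorem [6] applies.

### 4.2 A Low-Precision Sampler on a Circle

Let $B$ be an integer larger than an absolute constant, and let $\varepsilon=2^{-B}$. The grid
$$\Gamma=\varepsilon\mathbb Z\cap\big[-\tfrac1{2\varepsilon},\tfrac1{2\varepsilon}\big)$$
lies on a circle of length $1/\varepsilon$. Let $R$ be the least power of two with $R^2\ge40B$. Let $G$ be the distribution on $\Gamma\cap[-R,R)$ proportional to $e^{-y^2/2}$. Our target is
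$$p=(1-\varepsilon^4)\,G+\varepsilon^4\,\mathrm{Unif}(\Gamma).$$
Its second moment is $1+O(\varepsilon)$ and its fourth moment is $O(1)$.

Call $J\in\Gamma^d$ a **$B$-bit sample** if its coordinates split into independent blocks, where each block has some length $M\le2B^4$ and mass function $(1\pm\varepsilon^4)p^{\otimes M}$.

**Lemma 2.** *A circuit on uniform random bits can output a $B$-bit sample using*
$$\min\big\{\,d\,B^{O(1)},\ O(dB)+2^{O(B)}\,\big\}$$
*AND gates.*

**Lemma 3.** *Let $J$ be a $B$-bit sample. Let $U\in\mathbb R^d$ be independent of $J$, with independent coordinates that are each a sum of three independent uniform variables on $[0,1)$. Then the density of $(J+\varepsilon U)\bmod(1/\varepsilon)$, viewed as a periodic function on $\mathbb R^d$, has curvature at most $1+\sqrt\varepsilon$.*

Both proofs are in Appendix A.

### 4.3 The Tree Protocol

Our budget allows only a few bits per coordinate to be processed jointly by all $n$ parties. Those bits can represent neither the tails of the noise nor its fine structure. We delegate both tasks to smaller groups. Descendants publish coarser noisy sums, which locate the value on the root's circle. They also contribute random bits, which combine to an exactly uniform variable along every root-to-leaf path.

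Assume that $n=2^H$ with $H\ge1$. Place the parties at the leaves of a complete binary tree, and identify a node at depth $k$ with the $n/2^k$ parties below it. For an integer $b$ larger than an absolute constant, set
$$s_0=1,\qquad s_k=2^{b+k}\ \ (k\ge1),\qquad B_k=3b+4k,\qquad \varepsilon_k=2^{-B_k},\qquad q_k=s_k/\varepsilon_k.$$

**Protocol $\Pi_{\mathsf{tree}}$.** We describe one coordinate. All $d$ coordinates run in parallel.

1. Party $i$ draws $r_i\sim\mathcal N(0,s_H^2)$. Write $r_v=\sum_{i\in v}r_i$.

2. For every internal node $v$, at depth $k$ say, the parties do the following.

   (a) The group $v$ uses GMW and Lemma 2 to obtain shares of a $B_k$-bit sample $J_v$.

   (b) Each internal node $w$ at distance $j\ge0$ below $v$ generates shares of $u_{v,w}$, which is $2^{-j-1}$ times the sum of three random bits. Each leaf $i\in v$ draws $u_{v,i}$, which is $2^{-(H-k)}$ times the sum of three uniform variables on $[0,1)$. Let $U_v$ be the sum of all these values.

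   (c) The parties publish
   $$a_v=\frac{r_v}{s_k\varepsilon_k}+\frac{J_v}{\varepsilon_k}+U_v\pmod{\varepsilon_k^{-2}}$$
   by the following upward pass, in which all arithmetic is modulo $\varepsilon_k^{-2}$.

   - A leaf $i$ forms $y=r_i/(s_k\varepsilon_k)+u_{v,i}$.
   - An internal node $w$ forms shares of $y$, the sum of $u_{v,w}$ and the values passed up by its two children.
   - A node at distance $j\ge1$ below $v$ opens $y\bmod2^{-j}$ and passes the rest of $y$ up in shared form.
   - The node $v$ opens $y+J_v/\varepsilon_k$.

   The opened values sum to $a_v$.

3. Everyone sets $\hat r_i=0$ at the leaves and works upward. At a node $v$ of depth $k$ with children $v',v''$, let $\hat r_v$ be the number congruent to $s_k\varepsilon_k(a_v-\mathbb EU_v)$ modulo $q_k$ that is nearest to $\hat r_{v'}+\hat r_{v''}$. Ties are broken upward.

4. With a common public random sign, party $i$ outputs $z_i=\pm\sqrt{1+2^{-b}}\,(r_i-\hat r_{\mathrm{root}}/n)$.

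**Theorem 2.** *For all $n$ and $d$ and all large enough $b$, there is a noise sharing with penalty $1+O(2^{-b})$ and cost $O\big(n^2(db+2^{O(b)})\big)$.*

If $n$ is not a power of two, some parties play two leaves and add the two outputs. The second leaf of party $i$ is then included in $\mathrm{aux}_i$. So it suffices to analyze $\Pi_{\mathsf{tree}}$.

**Proof of security.** Fix $i$, and let the coalition consist of all other parties. Everything computed at a node that does not contain $i$ is a function of the coalition's coins.

Let $v$ be the ancestor of $i$ at depth $k$. Let $\tilde U_v$ be the part of $U_v$ contributed by the path from $v$ to $i$. It is a sum of three independent variables of the form
$$\sum_{j=0}^{H-k-1}2^{-j-1}\,\mathrm{bit}_j+2^{-(H-k)}\,\mathrm{Unif}[0,1).$$
Each of these is exactly uniform on $[0,1)$. Moreover $J_v$ and $\tilde U_v$ are independent of the coalition's coins, because $i$ belongs to every group on the path. Given those coins, knowing $a_v$ is equivalent to knowing
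$$c_k=r_i+s_k(J_v+\varepsilon_k\tilde U_v)\bmod q_k.$$

The intermediate openings on the path reveal nothing more. The leaf opens a number in $[0,2^{-(H-k)})$. The internal node at distance $j\ge1$ opens either $0$ or $2^{-j-1}$. The node $v$ opens a multiple of $1/2$. These values occupy disjoint ranges of binary digits, and their sum is $a_v$ minus the off-path openings. So $a_v$ and the coalition's coins determine each of them.

Let $\mathrm{aux}_i$ consist of the coalition's coins, the public sign, the independent uniform bits of the GMW simulation, and the vectors $c_0,\dots,c_{H-1}$. It determines the coalition's view. Given $\mathrm{aux}_i$, the vector $r_i\in\mathbb R^d$ has density proportional to
$$e^{-\|r\|^2/(2s_H^2)}\prod_{k<H}F_k\Big(\frac{c_k-r}{s_k}\Big),$$
where $F_k$ is the periodic density of Lemma 3 for $B=B_k$. Its curvature is at most
$$\frac1{s_H^2}+\sum_{k<H}\frac{1+\sqrt{\varepsilon_k}}{s_k^2}\le1+2^{-3b/2}+2\sum_{k\ge1}4^{-b-k}\le1+2^{-b}.$$
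After the shift and scaling in step 4, the curvature is at most $1$. □

**Proof of correctness.** Fix a coordinate, and let $\|\cdot\|_p$ denote the $L^p$ norm of a random variable. Put $\xi_i=-r_i$ at a leaf, and put $\xi_v=s_k(J_v+\varepsilon_k(U_v-\mathbb EU_v))$ at an internal node of depth $k$.

The variable $U_v$ is a sum of independent bounded terms. Their squared ranges total $O(\sum_j2^j4^{-j})=O(1)$, so $\|U_v-\mathbb EU_v\|_4=O(1)$. Therefore
$$\|\xi_v\|_4=O(s_k),\qquad\|\xi_{\mathrm{root}}\|_2\le1+O(\varepsilon_0).$$

Let $f_v=\hat r_v-r_v-\xi_v$. This vanishes at the leaves and lies in $q_k\mathbb Z$ at depth $k$. Since $q_{k+1}$ is a multiple of $q_k$, step 3 gives
$$f_v=f_{v'}+f_{v''}+q_k\lfloor\Delta_v/q_k\rceil,\qquad\Delta_v=\xi_{v'}+\xi_{v''}-\xi_v,$$
where $\lfloor\cdot\rceil$ rounds to the nearest integer. The last term is zero if $|\Delta_v|<q_k/2$, and it is at most $2|\Delta_v|$ in absolute value otherwise. So it is always at most $4\Delta_v^2/q_k$ in absolute value. Summing over the tree,
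$$\|f_{\mathrm{root}}\|_2\le\sum_{k<H}2^k\cdot O\Big(\frac{s_{k+1}^2}{q_k}\Big)\le\sum_{k\ge0}O\big(2^k\,4^{b+k}\,2^{-3b-4k}\big)=O(2^{-b}).$$
Finally, $\sum_iz_i=\mp\sqrt{1+2^{-b}}\,(\xi_{\mathrm{root}}+f_{\mathrm{root}})$. This has mean zero and second moment at most $1+O(2^{-b})$. □

**Proof of the cost bound.** An internal node at depth $k$ runs one sampler, with $A_k$ AND gates say. It also takes part in $k+1$ upward passes, each adding numbers of $O(B_k)$ bits. There are $2^k$ such nodes, and an AND gate costs each of them at most $(n/2^k)^2$ OTs. The total is at most
$$n^2\sum_{k\ge0}2^{-k}\big(O(d(k+1)B_k)+A_k\big).$$
By Lemma 2, $A_k\le O(db)+2^{O(b)}$ for $k<b$, and $A_k\le d\,k^{O(1)}$ for $k\ge b$. The sum is therefore $O(db+2^{O(b)})$. □

### 4.4 Larger Penalties and General Thresholds

**Corollary 1.** *Let $1<K\le n$. There is a noise sharing with penalty $K$ and cost $O\big(dn^2\log\frac K{K-1}\big)$ whenever $d\ge(\frac{2K}{K-1})^C$. If $K\ge1+\eta$, there is one with cost $O_\eta(dn^2/K)$ for every $d\ge1$.*

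*Proof:* For $K\le2$, apply Theorem 2 with $b=\log_2\frac1{K-1}+O(1)$. For $K>2$, split the parties into $g=\lfloor K/2\rfloor$ groups of nearly equal size, and let each group run a sharing with penalty $2$. The variances add. The cost is $O(g\lceil n/g\rceil^2d)=O(dn^2/K)$, and $1/K\le\ln\frac K{K-1}$. □

When more parties are honest, we use small committees. Some committees will be entirely corrupt, so we spread each committee's noise over all coordinates.

**Theorem 3.** *Fix $\eta>0$. If $d\ge n$ and $1+\eta\le K\le m$, there is a $(t,\rho,0)$-private protocol with penalty $K$ and cost $O_\eta(dm^2/K)$.*

*Proof:* Assume $\eta\le1$ and put $\theta=\eta/20$. Choose $0<\beta\le\theta/3$ with binary entropy at most $\theta^2/36$ nats. Let $D=\lceil100d/\theta^2\rceil$.

*The frame.* There is a $d\times D$ matrix $A$ with $s_{\max}(A)\le1+\theta$, such that $s_{\min}(A_I)\ge1-\theta$ for every set $I$ of at least $(1-\beta)D$ columns. To see this, take independent $\mathcal N(0,1/D)$ entries and use $u=\theta\sqrt D/3$ in Section 3.3. There are at most $e^{\theta^2D/36}$ sets $I$, so the failure probability is at most $2e^{-\theta^2D/36}<1$.

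*The committees.* There are $D$ committees, each with $\lceil2n/(\beta(n-t))\rceil$ seats, such that every set of $n-t$ parties meets at least $(1-\beta)D$ of them. To see this, fill the seats independently and uniformly. A fixed set misses a given committee with probability at most $e^{-2/\beta}$. It misses more than $\beta D$ committees with probability at most $2^De^{-2D}$. There are at most $2^n\le2^D$ sets, and $4<e^2$.

*The protocol.* Fix such a frame and such committees. Each committee $c$ runs the one-dimensional sharing of Corollary 1 among its seats, with penalty $K_0=K/(1+\eta/2)\ge1+\eta/3$. The total cost is $O_\eta(dm^2/K)$.

Let $z_i^c$ be the sum of the outputs of party $i$'s seats in committee $c$. Each pair of parties privately agrees on a mask $w_{ij}=-w_{ji}\sim\mathcal N(0,I)$. With $\sigma'=\sigma/(1-2\theta)$ and a large number $\Lambda$, party $i$ broadcasts
$$x_i+\sigma'\sum_cA_c\,z_i^c+\Lambda\sum_{j\ne i}w_{ij}.$$
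The masks cancel in the sum. The mean squared error is at most $\sigma'^2K_0(1+\theta)^2d\le Kd\sigma^2$.

*Privacy.* Let $I$ be the set of committees with an honest member. In each $c\in I$ select one seat held by an honest party $i(c)$. Condition on the auxiliary variables of the selected seats, on all executions outside $I$, and on all masks known to the coalition. The selected outputs and the masks between honest parties are then independent, each with curvature at most $1$.

Suppose an honest party $i_0$ changes its input by $v$, where $\|v\|\le1$. Write $v=A_Iu$ with $\|u\|\le1/(1-\theta)$. The same change in the broadcasts is produced by two shifts:

- shift the selected output of each committee $c\in I$ by $u_c/\sigma'$;
- for each honest $j\ne i_0$, shift $w_{i_0j}$ by $\Lambda^{-1}\sum_{c:\,i(c)=j}A_cu_c$.

The combined shift has squared norm at most $\big(\frac{1-2\theta}{1-\theta}\big)^2\sigma^{-2}+O(\Lambda^{-2})$. This is below $\sigma^{-2}$ for large $\Lambda$, so Lemma 1 gives privacy. □

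Corollary 1 and Theorem 3 prove the upper bounds in Theorem 1.

## 5 Lower Bounds

**Section Outline.** Privacy forces each input to retain entropy given the views of the other parties (Section 5.1). Revealing the OT calls inside a set of parties makes their inputs independent, so their entropy powers add (Section 5.2). A penalty close to $1$ forces every pair of inputs to be strongly dependent given the transcript (Section 5.3).

### 5.1 Setup and Residual Entropy

Fix a protocol of cost $T$ with the parameters of Theorem 1. Partition the parties into $m$ blocks, each of size at least $n-t$. We treat each block as a single party. The protocol is then private against all blocks but one.

As part of its private randomness, block $i$ draws independent vectors
$$Y_i\sim\mathcal N(0,d\sigma^2I),\qquad Z_i\sim\mathcal N\big(0,\tfrac{\sigma^2}{nd}I\big).$$
One member of the block uses the input $Y_i+Z_i$, and the others use $0$. The protocol sees $Y_i$ only through $Y_i+Z_i$, so all differential entropies below are finite. Let $V_i$ be the joint view of all blocks other than $i$, including their randomness.

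**Lemma 4.** $\mathsf N(Y_i|V_i)\ge\sigma^2\big(1-O(\log d/d)\big)$.

*Proof:* We may take $\delta=(\rho/(nd))^{10}$. Put $a=\frac12\ln(1/\delta)$. Let $P,Q$ be the laws of the view on two neighboring inputs. For every event $E$ and every function $f$ with $|f|\le a$,
$$P(E)\le\delta+e^{\rho}\sqrt{Q(E)+\delta},\qquad\mathbb E_Pf\le\rho+\mathbb E_Qe^f-1+\delta e^a+2a\delta.\tag{1}$$
The first bound is Cauchy–Schwarz with $D_2(P^*\|Q^*)\le2\rho$. The second follows from $\mathbb E_{P^*}f\le\mathrm{KL}(P^*\|Q^*)+\ln\mathbb E_{Q^*}e^f$.

Both bounds are preserved by averaging over pairs $(P,Q)$. They therefore hold when $P$ and $Q$ are the laws of $V_i$ given $Y_i=y$ and $Y_i=y'$, where $\|y-y'\|\le1$. For this pair, data processing from $Y_i+Z_i$ also gives $D_2(P\|Q)\le2\rho nd$.

Let $\ell=\ln(dP/dQ)$ and $\pi=P(\ell>a)$. Since $Q(\ell>a)\le e^{-a}=\sqrt\delta$, (1) gives $\pi=O(\delta^{1/4})$. By Jensen's inequality,
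$$\mathbb E_P[\ell\,\mathbf 1_{\ell>a}]\le\pi\big(D_2(P\|Q)+\ln(1/\pi)\big).$$
Let $f$ be $\ell$ clipped to $[-a,a]$. Then $\mathbb E_Qe^f\le1+\sqrt\delta$, so (1) gives
$$\mathrm{KL}(P\|Q)\le\mathbb E_Pf+\mathbb E_P[\ell\,\mathbf 1_{\ell>a}]\le\rho+O(\delta^{1/5}nd)=\rho(1+O(1/d)).\tag{2}$$

Now let $U$ be uniform in the unit ball and independent of everything else. For fixed $\|u\|\le1$, the chain rule and (2) bound the KL divergence of $(Y_i+u,V_i)$ from $(Y_i,V_i)$ by
$$\rho':=\frac1{2d\sigma^2}+\rho(1+O(1/d))=\rho(1+O(1/d)).$$
Hence $h(Y_i+U|V_i)-h(Y_i|V_i)=I(U;\,Y_i+U,V_i)\le\rho'$. By the EPI,
$$\mathsf N(Y_i|V_i)+\mathsf N(U)\le e^{2\rho'/d}\,\mathsf N(Y_i|V_i).$$
Stirling's formula gives $\mathsf N(U)=(1-O(\log d/d))/d$. Rearranging proves the lemma. □

Let $S=\sum_iY_i-\hat x$. By the triangle inequality, $(\mathbb E\|S\|^2)^{1/2}\le\sigma(\sqrt{Kd}+1)$. After rescaling all vectors by a common factor, we may therefore assume that
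$$\mathsf N(Y_i|V_i)\ge1\ \text{ for all }i,\qquad\mathbb E\|S\|^2\le K'd,\tag{3}$$
where $K'=K(1+C_0/\sqrt d)$ and $C_0$ is an absolute constant.

### 5.2 Large Penalties

Fix a set $I$ of at least two blocks, and call an OT between two different blocks of $I$ *internal*. Define:

- $\Pi$: the views of all blocks outside $I$, all broadcasts and messages between blocks, and the schedule of OT calls between blocks;
- $W$: the choice bit and the received bit of every internal OT;
- $k_i$: the expected number of internal OTs in which $i$ is the receiver, and $T_I=\sum_{i\in I}k_i$.

Note that $S-\sum_{i\in I}Y_i$ is a function of $\Pi$, and that $V_i$ determines $\Pi$ for each $i\in I$.

**Lemma 5.** *Given $(\Pi,W)$, the private random tapes of the blocks in $I$ are independent. Moreover, $\mathsf N(Y_i|\Pi,W)\ge4^{-k_i/d}$ for all $i\in I$.*

*Proof:* Reveal the tapes outside $I$ first. Then reveal the rest of $(\Pi,W)$ in the order of execution, giving each choice bit before its received bit. Every newly revealed item is a function of the earlier items and of at most one tape in $I$. Conditioning a product measure on a function of one factor leaves it a product measure. This proves the first claim.

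The view $V_i$ is determined by $(\Pi,W)$ and the tapes of the other blocks. By the first claim, $h(Y_i|\Pi,W)=h(Y_i|V_i,W)$. Given $V_i$, the list $W$ is determined by the choice bits of the internal OTs in which $i$ is the receiver, and the number of these calls is known. So $h(Y_i|V_i,W)\ge h(Y_i|V_i)-k_i\ln2$. Now apply (3). □

**Lemma 6.** *For every integer $2\le s\le m$,*
$$T\ge\frac{d\,m(m-1)}{2(s-1)}\log_2\frac s{K'}.$$

*Proof:* Let $|I|=s$. By maximum entropy, the EPI, Lemma 5 and convexity,
$$K'\ge\mathsf N(S|\Pi,W)\ge\sum_{i\in I}4^{-k_i/d}\ge s\,4^{-T_I/(sd)}.$$
Thus $T_I\ge\frac{sd}2\log_2(s/K')$. For a uniformly random $I$ of size $s$, the mean of $T_I$ is at most $T\frac{s(s-1)}{m(m-1)}$. □

### 5.3 Penalties Close to One

**Lemma 7.** *If $K'=1+\eta$ with $\eta\le1/9$, then*
$$T\ge\binom m2\frac d8\log_2\frac1{324\eta}.$$

*Proof:* It suffices to bound $T_I$ for each pair, say $I=\{1,2\}$. By Lemma 5,
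$$I(Y_1;Y_2|\Pi)\le H(W|\Pi)\le2T_I\ln2.\tag{4}$$
Let $Z\sim\mathcal N(0,I)$ be independent of everything else. By symmetry we may assume that $h(Y_2+Z|\Pi)\le h(Y_1+Z|\Pi)$. Put $N_1=\mathsf N(Y_1+Z|\Pi)$. We will show that $N_1$ is large.

*The error is nearly independent of $Y_1$.* By (3),
$$h(S|Y_1,\Pi)=h(Y_2|Y_1,\Pi)\ge h(Y_2|V_2)\ge\tfrac d2\ln(2\pi e).$$
The law of $S$ given $(Y_1,\Pi)$ therefore has mean KL divergence from $\mathcal N(0,I)$ equal to
$$\tfrac d2\ln(2\pi)+\tfrac12\mathbb E\|S\|^2-h(S|Y_1,\Pi)\le\eta d/2.$$
Apply Talagrand's inequality conditionally on $(Y_1,\Pi)$. It gives $G\sim\mathcal N(0,I)$, independent of $(Y_1,\Pi)$, such that
$$\Delta=S-G\quad\text{satisfies}\quad\mathbb E\|\Delta\|^2\le\eta d.\tag{5}$$
Let $X=Y_1-S$. This equals $-Y_2$ plus a function of $\Pi$, so
$$h(X+Z|\Pi)=h(Y_2+Z|\Pi)\le h(Y_1+Z|\Pi).\tag{6}$$

*Adding $\Delta$ raises the entropy only slightly.* Write $Z=Z'+Z''$, where the parts are independent Gaussians of variances $1-\sqrt\eta$ and $\sqrt\eta$. Data processing and subadditivity over independent channels give
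$$I(X+\Delta;\,X+\Delta+Z\,|\,\Pi)\le I(X;\,X+Z'\,|\,\Pi)+I(\Delta;\,\Delta+Z''\,|\,\Pi).$$
By (5), the last term is at most $\sqrt\eta\,d/2$. Also $h(X+Z'|\Pi)\le h(X+Z|\Pi)$, and $h(Z)-h(Z')=-\frac d2\ln(1-\sqrt\eta)\le\sqrt\eta\,d$. Hence
$$h(X+\Delta+Z|\Pi)\le h(X+Z|\Pi)+\tfrac32\sqrt\eta\,d.\tag{7}$$

*Conclusion.* We have $X+\Delta+Z=(Y_1+Z)-G$. The EPI, together with (6) and (7), gives $N_1+1\le e^{3\sqrt\eta}N_1$. So $N_1\ge1/(6\sqrt\eta)$.

On the other hand, $\mathsf N(Y_1+Z|Y_2,\Pi)=\mathsf N(S+Z|Y_2,\Pi)\le3$ by maximum entropy. Therefore
$$I(Y_1;Y_2|\Pi)\ge I(Y_1+Z;Y_2|\Pi)\ge\frac d2\ln\frac{N_1}3\ge\frac d4\ln\frac1{324\eta}.$$
Combine this with (4) and sum over all pairs. □

### 5.4 Proof of the Main Theorem

**Theorem 4.** *Under the general hypotheses of Theorem 1, and for every $t\ge n/2$,*
$$\mathsf{OT}(n,t,d,K)=\Omega\Big(d\,m^2\log\frac K{K-1}\Big).$$

*Proof:* If $C$ is large enough, the hypothesis on $d$ gives $K'-K\le(K-1)/15$. Hence $K'-1\le\frac{16}{15}(K-1)$ and $K'\le4m/5$.

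If $K-1\le10^{-6}$, the claim follows from Lemma 7. Otherwise $\log\frac K{K-1}=O(1/K)$, and we apply Lemma 6 with $s=\min\{m,\lceil2K'\rceil\}$. Then $s/K'\ge5/4$ and $s-1\le2K'$, so $T=\Omega(dm^2/K)$. □

Since $\ln\frac K{K-1}\ge1/K$, Theorem 4 gives both lower bounds in Theorem 1. Together with Section 4.4, this completes the proof of Theorem 1.

## 6 Conclusions

Distributed DP and MPC sampling are the two ends of a single trade-off. Against all-but-one collusion, halving a large penalty doubles the required number of OTs. Once the penalty is near $1$, every further digit of accuracy costs $\Theta(n^2)$ OTs per coordinate. The quadratic dependence on the number of parties is inherent in this model. The dependence on a statistical security parameter and on the bit length of the noise can be removed entirely.

**Limitations and Future Work.**

- *One remaining regime.* For general $t$ and $K\to1$, Theorem 4 still holds, but the constant in Theorem 3 grows polynomially in $1/(K-1)$. We have not closed this gap.
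- *Scope of the lower bound.* It counts ideal OTs, however they are produced. It does not constrain protocols that use homomorphic encryption directly, such as [14]. Its hard inputs have norm about $\sigma d$, so it concerns parties that hold many records.
- *Implementation.* We have not optimized constants, rounds or plain communication, and we report no experiments. The secure computations are Boolean, but the local steps use ideal real arithmetic.
- *Security model.* Our protocols are semi-honest. Matching the lower bound against malicious parties remains open.

## A Supplementary Proofs

### A.1 A Dice Ensemble in One Lookup

**Lemma 8.** *Let $f$ be a distribution on $N$ points, where $N$ is a power of two, and let $\ell\ge2$. There is a distribution $\tilde f$ with $|\tilde f-f|\le2^{-\ell}$ pointwise, such that $D$ independent samples from $\tilde f$ can be produced with*
$$O\big(D\ell+(D+N\ell)\log^3(N\ell)\big)$$
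*AND gates.*

*Proof:* Set $f_1=f$. Given a distribution $f_e$, we have $\sum_x\lfloor2Nf_e(x)\rfloor>N$. So there is an $N$-faced die that shows each $x$ on at most $2Nf_e(x)$ faces. Let $g_e$ be its law. Then $f_{e+1}=2f_e-g_e$ is again a distribution, and
$$f=\sum_{e\le\ell}2^{-e}g_e+2^{-\ell}f_{\ell+1}.$$

To sample, let $e$ be the position of the first $1$ among $\ell$ random bits, or $e=\ell$ if there is none. This takes $O(\ell)$ gates. Then output a uniform face of die $e$. The resulting law is $\sum_{e\le\ell}2^{-e}g_e+2^{-\ell}g_\ell$, which is within $2^{-\ell}$ of $f$ pointwise.

The last step is one lookup in a public table with $N\ell$ rows. We perform the lookups in batches of $N\ell$. Sort the queries together with the rows by address, placing each row before its queries. Copy the values in one scan, and then sort back. Batcher's network [2] uses $O(N\ell\log^2(N\ell))$ comparators, each acting on $O(\log(N\ell))$ bits. □

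### A.2 Proof of Lemma 2

It suffices to produce independent blocks with mass function $(1\pm\varepsilon^4)G^{\otimes M}$. We then replace each entry, independently with probability $\varepsilon^4$, by a uniform element of $\Gamma$. This costs $O(B)$ gates per entry and preserves pointwise relative error.

Every atom of $G$ has mass at least $2^{-O(B)}$. Fix $\ell=C_1B$ for a large constant $C_1$, so that $2^{-\ell}\le\varepsilon^6G(y)$ on the support of $G$.

**The first bound.** Take $M=1$ and use rejection sampling. Propose $y$ uniformly from $\Gamma\cap[-R,R)$, and accept it with probability $e^{-y^2/2}$, computed to $O(\ell)$ bits. A trial succeeds with probability $\Omega(1/R)$. So $O(R\ell)$ trials give pointwise error at most $2^{-\ell}$, using $B^{O(1)}$ gates.

**The second bound.** We write $G$ as a mixture of a cheap distribution and an expensive one that is rarely needed. Let $M$ be the power of two in $[B^4,2B^4)$, and let $\theta=1/M$.

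*The cheap part.* Cut $[-R,R)$ into $16R^2M=O(B^5)$ equal cells. Within a cell, $\ln G$ varies by at most $\theta/8$. Choose a cell according to its $G$-mass using Lemma 8, and fill in the remaining bits uniformly. The resulting law satisfies $\bar G=(1\pm\theta)G$. It costs $O(B)$ gates per sample, plus $B^{O(1)}$ once.

*The expensive part.* The function $r=(G-(1-\theta)\bar G)/\theta$ is a distribution with $0\le r\le2G$. Lemma 8 gives an approximation $\tilde r\le3G$ such that
$$\tilde G:=(1-\theta)\bar G+\theta\tilde r=(1\pm\varepsilon^6)G.$$
It costs $O(B^3)$ gates per sample, plus $2^{O(B)}$ once.

*One block.* Draw $M$ samples from $\bar G$ and a pool of $\ell$ samples from $\tilde r$. Flag each of the $M$ positions independently with probability $\theta$. If more than $\ell$ positions are flagged, clear all flags. Overwrite the flagged positions with distinct pool elements, as follows.

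1. Sort the pairs (flag, index) with flagged positions first. This takes $O(M\log^3M)$ gates. It shows whether there are more than $\ell$ flags. If there are not, the first $\ell$ indices include every flagged position.
2. View these $\ell$ distinct indices and the pool elements as elements of $\mathbb F_{2^{2B}}$. Interpolate the polynomial of degree less than $\ell$ that maps the $j$-th index to the $j$-th pool element. This takes $O(\ell^2)$ multiplications and $\ell$ inversions, hence $O(B^4)$ AND gates.
3. Evaluate the polynomial at all $M$ public indices. This map is $\mathbb F_2$-linear in the coefficients, so it uses no AND gates.
4. At each position, use the flag to select between the evaluation and the sample from $\bar G$. This takes $O(MB)$ gates.

A block costs $O(MB)$ gates, including its pool. So $\lceil d/M\rceil$ blocks cost $O(dB)+2^{O(B)}$. Surplus coordinates of the last block are discarded.

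*The law of a block.* With an unlimited pool, the law would be exactly $\tilde G^{\otimes M}$. The actual process differs only on flag sets $I$ with $|I|>\ell$. We have $(1-\theta)\bar G\le G$ and $\bar G,\tilde r\le3G$. So in either process, the probability of flag set $I$ together with output $y$ is at most $(3\theta)^{|I|}G^{\otimes M}(y)$. The two mass functions therefore differ at $y$ by at most
$$G^{\otimes M}(y)\sum_{s>\ell}\binom Ms\Big(\frac3M\Big)^s\le G^{\otimes M}(y)\sum_{s>\ell}\frac{3^s}{s!}\le\varepsilon^6\,G^{\otimes M}(y).$$
The total relative error is $O(M\varepsilon^6)\le\varepsilon^4$. □

### A.3 Proof of Lemma 3

Blocks are independent, so it suffices to treat one block, of length $M\le2B^4$. We compare its density with a smooth function whose curvature is at most $1$.

**The comparison function.** Let $g$ be the standard normal density, and set
$$\varphi(x)=(1-\varepsilon^4)\sum_{a\in\mathbb Z}g(x+a/\varepsilon)+\varepsilon^5,\qquad\Phi=\varphi^{\otimes M}.$$
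We need three properties.

1. *$\Phi$ has curvature at most $1$.* Since $\varepsilon^5=\varepsilon^5\int g(x-y)\,dy$, the function $\varphi$ is a positive mixture of translates of $g$. So $e^{x^2/2}\varphi(x)$ is a positive mixture of exponentials, and it is log-convex.

2. *$|\varphi^{(j)}|\le O(B^3)\,\varphi$ for $j\le3$.* Each term with $|x+a/\varepsilon|\le B$ satisfies this bound individually. The derivatives of the remaining terms total $O(B^3e^{-B^2/2})\le\varepsilon^5\le\varphi$. Consequently, all partial derivatives of $\Phi$ of order at most $3$ are bounded by $B^{O(1)}\Phi$. It follows that $\Phi$ changes by a factor of at most $2$ over $\ell_\infty$-distance $3\varepsilon$.

3. *$p=(1\pm\varepsilon^{20})\,\varepsilon\varphi$ on $\Gamma$.* Poisson summation gives $\varepsilon\sum_{y\in\varepsilon\mathbb Z}g(y)=1+O(e^{-2\pi^2/\varepsilon^2})$. Truncation at $R$ and wrapping change each mass by $O(e^{-R^2/2})=O(\varepsilon^{28})$. Finally, $\varepsilon\varphi\ge\varepsilon^6$.

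Let $P$ be $\varepsilon^{-M}$ times the mass function of the block, extended periodically to $(\varepsilon\mathbb Z)^M$. By property 3, $P=(1\pm\varepsilon^3)\Phi$ on this lattice.

**The density.** Let $\kappa_j$ be the density of a sum of $j$ independent uniform variables on $[0,1)$. The periodic density in the lemma is
$$F(x)=\sum_{y\in(\varepsilon\mathbb Z)^M}P(y)\prod_{l=1}^M\kappa_3\Big(\frac{x_l-y_l}\varepsilon\Big).$$
It is positive and has a Lipschitz gradient. The kernels satisfy
$$\sum_{a\in\mathbb Z}\kappa_j(u-a)=1,\qquad\kappa_j'(u)=\kappa_{j-1}(u)-\kappa_{j-1}(u-1).$$

Let $\mu$ be a multi-index with $|\mu|\le2$. Summation by parts shows that, for almost every $x$, the derivative $\partial^\mu F(x)$ is a convex combination of $\mu$-th difference quotients of $P$ with step $\varepsilon$. These quotients involve only lattice points within $\ell_\infty$-distance $3\varepsilon$ of $x$.

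Replacing $P$ by $\Phi$ changes such a quotient by $O(\varepsilon^3/\varepsilon^2)\,\Phi(x)$. A difference quotient of $\Phi$ is an average of $\partial^\mu\Phi$ over nearby points. By property 2, it is within $\varepsilon B^{O(1)}\Phi(x)$ of $\partial^\mu\Phi(x)$. Thus
$$|\partial^\mu F-\partial^\mu\Phi|\le\varepsilon B^{O(1)}\,\Phi\qquad\text{for }|\mu|\le2.$$

Substitute these estimates into $\nabla^2\ln F=\nabla^2F/F-\nabla F\,\nabla F^{\mathsf T}/F^2$. Each entry of $\nabla^2\ln F-\nabla^2\ln\Phi$ is at most $\varepsilon B^{O(1)}$ in absolute value. Its operator norm is therefore at most $M\varepsilon B^{O(1)}$, which is at most $\sqrt\varepsilon$ for large $B$.

By property 1, $-\nabla^2\ln F\preceq(1+\sqrt\varepsilon)I$ almost everywhere. Since $\nabla\ln F$ is Lipschitz, $F$ has curvature at most $1+\sqrt\varepsilon$. □
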